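\documentclass[a4paper,11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithmic,hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{pro}[thm]{Problem}
\newtheorem{exa}[thm]{Example}
\newtheorem{alg}[thm]{Algorithm}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\bar B}
\newcommand{\ga}{\gamma}
\newcommand{\ep}{\epsilon}
\newcommand{\rad}{\mathrm{rad}}

\title{Paired compressed cover trees find all $k$-nearest neighbors in a time that is optimal in both set sizes, $k$, and the expansion constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We look for the exact $k$-nearest neighbors of $m$ query points among $n$ reference points of a metric space, given a compressed cover tree on each set.
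In 2022 Elkin and Kurlin bounded the search time through a height and an imbalance of the trees. The imbalance can be quadratic in the number of points.
We determine the worst-case expected search time up to an absolute constant factor. It is
$\Theta\big(m\min\{n,\ c^2\log_c(c+n/m)+ck\}\big)$, where $c\geq4$ bounds the expansion constant.
The algorithm always answers correctly and uses an index of size $c^{O(1)}n$ built on the reference set alone. The lower bound allows any preprocessing of each set.
A deterministic version has the same dependence on $m,n,k$ and needs only the minimized expansion constant for its traversal.
\end{abstract}

\section{The batched neighbor problem and a summary of the results}
\label{sec:intro}

Let $Q$ be a set of $m$ query points and $R$ a set of $n\geq2$ reference points in a metric space $(X,d)$.
Brute force finds the neighbors of all queries in time $O(mn)$.
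If both sets are sorted lists of real numbers, the task is merging, which takes $\Theta(m\log(2+n/m))$ comparisons for $m\leq n$ \cite{HL}.
This is better than both $m$ separate searches and a linear scan.
We prove a metric version of this bound, in which compressed cover trees replace the sorted lists.

\begin{dfn}[balls and $k$-nearest neighbors]
For $x\in X$, set $\B(x,t)=\{p\in R\mid d(x,p)\leq t\}$ and $B(x,t)=\{p\in R\mid d(x,p)<t\}$.
Let $d_1(x)\leq\dots\leq d_n(x)$ be the distances from $x$ to the points of $R$.
A \emph{set of $k$-nearest neighbors} of $x$ is any $k$-point set that contains $B(x,d_k(x))$ and lies in $\B(x,d_k(x))$.
\end{dfn}

\begin{pro}[all $k$-nearest neighbors from paired trees]
\label{pro:knn}
Given compressed cover trees $\T(Q),\T(R)$ and an integer $1\leq k\leq n$, find a set of $k$-nearest neighbors for each $q\in Q$.
\end{pro}

Sorting the neighbors by distance, if required, adds $O(mk\log k)$ time.
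An \emph{index} is a structure computed in advance from $\T(R)$, without access to $Q$ or $k$.
We charge unit time for a distance evaluation, for arithmetic including $2^i$ and $\lfloor\log_2t\rfloor$, and for drawing a uniform random integer from a given range.
All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\begin{dfn}[expansion constants \cite{KR,BKL,EK22}]
For a finite set $A\subseteq X$, let $c(A)$ be the least $c\geq2$ such that doubling the radius of any closed ball centered in $A$ multiplies its number of points from $A$ by at most $c$.
The \emph{minimized} constant $c_m(R)$ is the infimum of $c(A)$ over finite sets $R\subseteq A\subseteq X$.
Set $c_{qr}=\max_{q\in Q}c(R\cup\{q\})$.
\end{dfn}

Neither $c_m(R)$ nor $c_{qr}$ restricts the dimension of $Q$.
\medskip

Section~\ref{sec:review} compares the new bounds with earlier ones.
Sections~\ref{sec:clusters} and~\ref{sec:filters} prepare the tools.
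In section~\ref{sec:traversal}, Theorem~\ref{thm:traversal} locates all queries in the reference tree.
Section~\ref{sec:knn} contains deterministic Theorem~\ref{thm:det}, main Theorem~\ref{thm:main}, and the matching lower bound of Theorem~\ref{thm:lower}.

\section{Earlier searches on one or two trees and the new bounds}
\label{sec:review}

\textbf{One query at a time}.
In 2002 Karger and Ruhl \cite{KR} introduced the expansion constant $c$ and searched by sampling from balls.
An idealized form of their walk draws about $c^2$ samples in each of $O(\log n)$ steps, see \cite[Section~3.1]{DGGS}.
Navigating nets \cite{KL04} and cover trees \cite{BKL} followed.
In 2023 Elkin and Kurlin \cite[Theorem~4.9]{EK23} proved the query time $O\big(c^2\log k\,(c_m^{10}\log n+ck)\big)$, with a slightly different definition of $c_m$.
In 2026 Ding, Garg, Gu, and Sun \cite{DGGS} obtained $O(\log n)$ expected query time for metric skip lists when $k=1$ and $c$ is fixed.

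In a fixed doubling dimension, an approximate neighbor can be found in time $O(\log n)$ \cite{HM,CG,AMVX}, and single-query lower bounds appear in \cite{KL05}.
For exact neighbors this dimension is not enough: a deterministic algorithm may need $\binom n2$ distances when $Q=R$ \cite[Section~10.1]{HM}.
On a batch of queries, all these upper bounds contain the term $m\log n$.
\medskip

\textbf{Two trees}.
Gray and Moore \cite{GM} proposed traversing trees on $Q$ and $R$ together.
For cover trees and $k=1$, Ram et al.\ \cite{Ram} claimed a linear bound, whose proof was shown to be flawed in \cite{EK22}.
Curtin et al.\ \cite{Curtin} proved the bound $c^{O(1)}(m+n+I_t+\theta)$, where $I_t$ and $\theta$ depend on the trees.
For all $k$, the main result of Elkin and Kurlin \cite[Section~6]{EK22} is the time
\[
O\Big(c_m(R)^4\max\{c_{qr}^3k,\ c_m(R)^7\}\log k\cdot(m+H+I)\Big),\tag{$*$}
\]
where $H$ is the height and $I$ is the imbalance from Definition~\ref{dfn:imbalance}.
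More recently, Chubet, Sheehy, and Sheth \cite{CSS} merged two greedy trees in a doubling metric in time linear in $m+n$.
With Parikh \cite{CPSS}, they approximated the Hausdorff distance in linear time after preprocessing each set separately.
\medskip

\textbf{The new bounds}.
For $\ga\geq2$, set
\[
\Phi_\ga=\min\big\{m\log_\ga(\ga+n/m),\ \ m+H+I\big\}.
\]
Given any bound $c\geq c_{qr}$, Theorem~\ref{thm:main} solves Problem~\ref{pro:knn} in expected time
\[
O\big(c^2\Phi_c+ckm\big).\tag{$**$}
\]
The second entry of $\Phi_c$ shows that $(**)$ with $c=c_{qr}$ improves $(*)$ on every input.
The first entry is independent of the shapes of both trees.
For example, for fixed $c,k$ and $m=n/\log n$, it gives $O(m\log\log n)$, while the bounds for separate searches and for a linear merge are both $O(m\log n)$.
By Theorem~\ref{thm:lower}, the better of $(**)$ and brute force is optimal in $m,n,k,c$ simultaneously.

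Unlike $(*)$, the bound $(**)$ uses randomness and an index, built in time $c^{O(1)}n\log n$.
Up to the exponent of $c$, this is also the time for building $\T(R)$ \cite[Corollary~3.10]{EK23}.
Theorem~\ref{thm:det} needs no randomness and builds its index in linear time.

\section{Clusters of a compressed cover tree and their neighborhoods}
\label{sec:clusters}

Fix a number $\ga\geq c_m(R)$ known to the algorithm, and set
\[
b=\lceil\ga\rceil,\qquad \beta=6000,\qquad K=10^5 .
\]
The lemmas of sections~\ref{sec:clusters} and~\ref{sec:filters} are proved in appendix~\ref{sec:proofs}. The first two are standard.

\begin{lem}[packing]
\label{lem:packing}
If $Y\subseteq R$ has diameter at most $D$ and pairwise distances greater than $\delta>0$, then $|Y|\leq\ga^{\lceil\log_2(2D/\delta+1)\rceil}$.
\end{lem}

\begin{lem}[growth]
\label{lem:growth}
Let $c\geq c_{qr}$. Then $c_m(R)\leq c$ and $c(R)\leq2c$.
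For $q\in Q$, $t>0$ and an integer $j\geq0$, we have $|\B(q,2^jt)|\leq c^j(|\B(q,t)|+1)$ and $|B(q,2^jd_k(q))|\leq c^jk$.
\end{lem}

\begin{dfn}[compressed cover tree \cite{EK22,EK23}]
A \emph{compressed cover tree} $\T(P)$ is a rooted tree on a finite set $P\subseteq X$ with integer levels $l(p)$ and two properties.
\begin{itemize}
\item \emph{Covering}: if $p'$ is the parent of $p$, then $l(p)<l(p')$ and $d(p,p')\leq2^{l(p)+1}$.
\item \emph{Separation}: distinct points of $C_i=\{p\mid l(p)\geq i\}$ are more than $2^i$ apart.
\end{itemize}
As in \cite{EK22}, the children of each node are stored in order of level.
Except in Definition~\ref{dfn:imbalance}, we treat the level of the root as $+\infty$.
\end{dfn}

\begin{dfn}[clusters]
The \emph{level-$i$ cluster} $S$ with \emph{center} $x_S\in C_i$ consists of the points whose path to the root first meets $C_i$ at $x_S$.
Set
\[
h(S)=1+\max\{l(p)\mid p\in S\setminus\{x_S\}\},\qquad \rad(S)=2^{h(S)+1},
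\]
with $h(S)=-\infty$ and $\rad(S)=0$ for a singleton.
A point $x\in X$ is \emph{near} a non-singleton cluster $S$ if $d(x,x_S)\leq32\cdot2^{h(S)}$.
\end{dfn}

Clusters are the distinctive descendant sets of \cite{EK22}.
The level-$i$ clusters partition $P$ and refine the partition at level $i+1$.
A level-$i$ cluster $S$ is also a cluster at each level from $h(S)$ to $i$. Unless it is a singleton, it splits at level $h(S)-1$ into two or more \emph{children}.
So the distinct clusters form a \emph{cluster tree} with fewer than $2|P|$ nodes.
We build it in time $O(|P|)$ by creating, for each point $p$, one leaf and one node for every level at which $p$ has children.

\begin{lem}[nesting]
\label{lem:nesting}
Every point of a cluster $S$ is within $\rad(S)$ of $x_S$.
A point near $S$ is near every cluster that contains $S$.
\end{lem}

The next lists play the same role as those in navigating nets \cite{KL04} and net-trees \cite{HM}.

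\begin{dfn}[neighborhoods]
For a level-$i$ cluster $S$ of $R$, let $N(S,i)$ list the level-$i$ clusters whose centers are within $K2^i$ of $x_S$.
The pair $(S,i)$ is \emph{active} if $N(S,i)\neq\{S\}$.
For a non-singleton cluster $v$, set $N(v)=N(S,h(v)-1)$, where $S$ is the child of $v$ containing $x_v$.
This pair is active because $N(v)$ contains all children of $v$.
For an extra symbol $\top$, set $h(\top)=+\infty$ and $N(\top)=\{R\}$.
\end{dfn}

\begin{lem}[computing neighborhoods]
\label{lem:lists}
Each list $N(S,i)$ has size $\ga^{O(1)}$.
In total time $\ga^{O(1)}n$, one can compute every active pair $(S,i)$, its list, and a pointer to the lowest active pair $(S',i')$ with $S\subseteq S'$ and $i'>i$, if there is one.
\end{lem}

\section{Filters for short lists of clusters}
\label{sec:filters}

Scanning a neighborhood costs a high power of $\ga$. This section avoids such scans in two settings.
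In the \emph{deterministic setting}, put $Z=\ga^3$.
In the \emph{randomized setting}, take $\ga=c\geq c_{qr}$ and put $Z=c^2$. Then search times are expected, while answers are always correct.

To \emph{prepare} a list means to build a structure of size $\ga^{O(1)}$ for it.
This takes time $\ga^{O(1)}$ in the deterministic setting.
In the randomized setting it takes time $\ga^{O(1)}\log n$, after one common step of cost $O(n\log n)$.

\begin{lem}[approximate neighbor in a short list]
\label{lem:short}
Any set $L\subseteq R$ of size $\ga^{O(1)}$ can be prepared so that, for each $x\in Q$, a point $y\in L$ with $d(x,y)\leq80\,d(x,L)$ is found in time $O(Z)$.
\end{lem}

The factor $80$ does not depend on the exponent in the size of $L$. So it is not circular to choose $\beta$ and $K$ in terms of this factor.

\begin{lem}[filter]
\label{lem:filter}
Any list $L$ of $\ga^{O(1)}$ non-singleton clusters of $R$ can be prepared for the following operation $\mathrm{Filter}(L,x)$, where $x\in Q$.
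In time $O(Z)$, it returns a pointer to an array $F$, sorted by $h$, such that
\[
\{u\in L\mid d(x,x_u)\leq34\cdot2^{h(u)}\}\subseteq F\subseteq\{u\in L\mid d(x,x_u)\leq(\beta-2)2^{h(u)}\}.
\]
\end{lem}

\section{A traversal of paired trees with the complexity of merging}
\label{sec:traversal}

We first traverse $\T(Q)$ together with a thinned reference tree, and then refine the result for each query.
This plan follows block merging \cite{HL}. The thinned trees resemble the layers of a skip quadtree \cite{EGS}.

Number the points of $R$ by $0,\dots,n-1$ in a depth-first order of the leaves of the cluster tree. Every cluster then becomes an interval of integers.

\begin{dfn}[marked clusters]
For an integer $s\geq0$, an \emph{$s$-interval} is an integer interval $[tb^s,(t+1)b^s]\subseteq[0,n-1]$ with $t\in\mathbb Z$.
Let $\langle J\rangle$ be the smallest cluster containing a set $J\subseteq R$.
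Set $M_s=\{\langle J\rangle\mid J\text{ is an $s$-interval}\}$.
\end{dfn}

Then $|M_s|\leq n/b^s$, and $M_s$ is empty for $s=s^*:=\lceil\log_bn\rceil$.

\begin{lem}[the largest marked subcluster]
\label{lem:marked}
Let $J$ be the set of multiples of $b^s$ in a cluster $S$.
If $|J|\geq2$, then $\langle J\rangle$ belongs to $M_s$ and contains every member of $M_s$ that lies in $S$.
Hence $M_{s+1}\subseteq M_s$, and $M_0$ consists of all non-singleton clusters.
\end{lem}
\begin{proof}
No child of $\langle J\rangle$ contains $J$, so two consecutive elements of $J$ lie in different children.
They are the ends of an $s$-interval whose smallest cluster is $\langle J\rangle$.
Every $s$-interval in $S$ has its ends in $J$, which gives the containment.
Finally, $\langle J\rangle=S$ if $S\in M_{s+1}$ or if $s=0$.
\end{proof}

\begin{dfn}[positions]
An element $v\in M_s\cup\{\top\}$ is an \emph{$s$-position} of $q\in Q$ if
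\begin{itemize}
\item[(P1)] $v=\top$ or $d(q,x_v)\leq\beta2^{h(v)}$;
\item[(P2)] $q$ is not near any $u\in M_s$ with $h(u)<h(v)$.
\end{itemize}
\end{dfn}

\begin{lem}[locality]
\label{lem:local}
If $q,v$ satisfy (P1) and $q$ is near a cluster $u$ with $h(u)<h(v)$, then $u\subseteq S$ for some $S\in N(v)$.
\end{lem}
\begin{proof}
This is clear for $v=\top$. Otherwise, let $S\supseteq u$ be the cluster of level $i=h(v)-1$.
By Lemma~\ref{lem:nesting}, $q$ is near $S$. So $d(x_S,x_v)\leq(32+2\beta)2^i\leq K2^i$.
\end{proof}

\begin{dfn}[the lists of the index]
\label{dfn:index}
For $0\leq s\leq s^*$ and $v\in M_s\cup\{\top\}$, define two sublists of $M_s$.
For each $S\in N(v)$,
\begin{itemize}
\item $L_s(v)$ receives the largest member of $M_s$ inside $S$, if there is one;
\item $L'_s(v)$ receives $\langle J\rangle$ for the first $b$ and the last $b$ of the $s$-intervals $J\subseteq S$.
\end{itemize}
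The index stores the data of Lemma~\ref{lem:lists} and all these lists, prepared by Lemma~\ref{lem:filter}.
\end{dfn}

There are $O(n)$ lists, each of size $\ga^{O(1)}$, and their members $u$ have $h(u)<h(v)$.
Each entry is a lowest common ancestor of two leaves, found in constant time after linear preprocessing \cite{HT}.
So the index has size $\ga^{O(1)}n$ and is built in time $\ga^{O(1)}n$, multiplied by $\log n$ in the randomized setting.

\begin{alg}[paired traversal at stage $s$]
\label{alg:visit}
Call $\mathrm{Visit}(Q,+\infty,\top)$.
\begin{algorithmic}[1]
\STATE \textbf{Function} Visit(a cluster $A$ of $Q$, a level $j$, an element $v\in M_s\cup\{\top\}$)
\STATE $F\leftarrow\mathrm{Filter}(L_s(v),x_A)$
\IF{binary search finds $u\in F$ with $h(A)\leq h(u)<j$}
\STATE call $\mathrm{Visit}(A,h(u),u)$ \COMMENT{a \emph{move} to $u$ at level $h(u)$}
\ELSIF{$A=\{q\}$}
\STATE output $v$ for $q$
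\ELSE
\STATE call $\mathrm{Visit}(A',h(A),v)$ for every child $A'$ of $A$
\ENDIF
\end{algorithmic}
\end{alg}

\begin{lem}[correctness of the traversal]
\label{lem:correct}
Algorithm~\ref{alg:visit} outputs an $s$-position of every $q\in Q$.
\end{lem}
\begin{proof}
We show that each call satisfies three conditions.
\begin{itemize}
\item[(i)] $h(A)\leq j\leq h(v)$, and $A$ is a level-$i$ cluster whenever $h(A)\leq i<j$.
\item[(ii)] Every $q\in A$ satisfies (P1) with $v$.
\item[(iii)] No $q\in A$ is near any $u\in M_s$ with $j\leq h(u)<h(v)$.
\end{itemize}
They hold for the first call, and both kinds of recursive call preserve (i).
After a move to $u$, condition (iii) is void. Condition (ii) holds because
$d(q,x_u)\leq\rad(A)+(\beta-2)2^{h(u)}\leq\beta2^{h(u)}$.

Now suppose that some $q\in A$ is near $u\in M_s$ with $h(A)\leq h(u)<j$.
By Lemmas~\ref{lem:local} and~\ref{lem:marked}, we have $u\subseteq w$ for some $w\in L_s(v)$.
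Then $q$ is near $w$ and $h(w)<h(v)$, so (iii) gives $h(w)<j$.
Since $h(w)\geq h(A)$, we get $d(x_A,x_w)\leq\rad(A)+32\cdot2^{h(w)}\leq34\cdot2^{h(w)}$.
Thus $w\in F$, and the call makes a move.

So if there is no move, (iii) holds with $h(A)$ in place of $j$.
This is (iii) for the children of $A$, and it is (P2) if $A$ is a singleton.
\end{proof}

\begin{dfn}[height and imbalance \cite{EK22}]
\label{dfn:imbalance}
The height set $\mathcal H$ of $\T(R)$ consists of its minimum level and the numbers $l(p)+1$ for all non-root points $p\in R$.
The \emph{height} is $H=|\mathcal H|$. The \emph{imbalance} is $I=\sum_{q\in Q}|\{i\in\mathcal H\mid i\leq l(q)\}|$.
\end{dfn}

\begin{lem}[number of moves]
\label{lem:moves}
For an absolute constant $C$, Algorithm~\ref{alg:visit} makes at most $\min\{H+I,\ Cm+\ga^Cn/b^s\}$ moves.
\end{lem}
\begin{proof}
Consider a move of $A$ to $u$ at level $i=h(u)$, and call $x=x_A$ its center.
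By (i), the point $x$ lies in the set $C_i$ of $\T(Q)$.
The calls with a fixed center form a chain along which $j$ never increases, and each move lowers $j$ to its own level.
So moves with the same center have different levels.
All these levels lie in $\mathcal H$. The root of $\T(Q)$ is therefore the center of at most $H$ moves, and the other points account for at most $I$ moves.

For the second bound, note that $d_1(x)\leq d(x,x_u)\leq\beta2^i$.
For each $x$, only $O(1)$ levels satisfy $2^i/4<d_1(x)\leq\beta2^i$. These give $O(m)$ moves in total.

We charge each remaining move to $u$.
The centers of the moves charged to $u$ are more than $2^i$ apart, and each has a point of $R$ within $2^i/4$.
These points of $R$ are more than $2^i/2$ apart and lie within $(\beta+1)2^i$ of $x_u$.
By Lemma~\ref{lem:packing}, each of the at most $n/b^s$ clusters $u$ is charged $\ga^{O(1)}$ times.
\end{proof}

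The packing argument takes place in $R$, which is why the dimension of $Q$ plays no role.

\begin{lem}[refining a position]
\label{lem:refine}
An $(s+1)$-position $v$ of $q$ can be turned into an $s$-position of $q$ in time $O(Z)$.
\end{lem}
\begin{proof}
Let $F=\mathrm{Filter}(L'_s(v),q)$. Return a member of $F$ with the least $h$, or $v$ if $F$ is empty.
Condition (P1) holds.
For (P2), it suffices to show that $F$ contains each $u\in M_s$ such that $h(u)<h(v)$ and $q$ is near $u$.

Write $u=\langle J\rangle$ for an $s$-interval $J$. By Lemma~\ref{lem:local}, $J\subseteq S$ for some $S\in N(v)$.
Suppose that $S$ has at least $b$ other $s$-intervals on each side of $J$.
Then $S$ contains an $(s+1)$-interval $J'\supseteq J$.
The point $q$ is near $\langle J'\rangle\in M_{s+1}$, and $h(\langle J'\rangle)\leq h(S)<h(v)$. This contradicts (P2) for $v$.
Hence $u\in L'_s(v)$, and $u\in F$ by Lemma~\ref{lem:filter}.
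\end{proof}

\begin{thm}[time for locating all queries]
\label{thm:traversal}
Given $\T(Q)$ and the index of Definition~\ref{dfn:index}, one can find $0$-positions of all points of $Q$ in time $O(Z\Phi_\ga)$.
\end{thm}
\begin{proof}
For $t=1,2,4,\dots$, run Algorithm~\ref{alg:visit} at stage $s=\min\{t,s^*\}$, and abort the run if it exceeds $mt$ moves.
After the first completed run, apply Lemma~\ref{lem:refine} to each query $s$ times.
A run makes $O(mt)$ calls, each of cost $O(Z)$. So the total time is $O(Zmt)$ for the last value of $t$.

Stage $s^*$ has no moves. Hence, by Lemma~\ref{lem:moves}, a run completes whenever $t\geq(H+I)/m$ or $t\geq C+1+\log_\ga(\ga+n/m)$.
Thus $mt=O(\Phi_\ga)$ for all outcomes of the random choices.
\end{proof}

\section{An optimal algorithm for all $k$-nearest neighbors}
\label{sec:knn}

It remains to pass from a $0$-position of $q$ to its neighbors. We write $d_k=d_k(q)$ and $e_S=d(q,x_S)$.
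The next two lemmas end the search by collecting whole clusters, as does \cite[Algorithm~4.3]{EK23}.

\begin{lem}[a cover by small clusters]
\label{lem:cover}
From a $0$-position $v$ of $q$, one can find in time $O(k)$ a stored list $\F$ of $\ga^{O(1)}$ disjoint clusters that cover $\B(q,d_k)$ and satisfy
\begin{equation}
\label{eq:small}
\rad(S)\leq\max\{e_S,d_k\}/16\qquad\text{for all }S\in\F.
\end{equation}
If $k=1$, then $\F=N(v)$.
\end{lem}
\begin{proof}
By (P2), each $S\in N(v)$ is a singleton or has $e_S>16\,\rad(S)$. So $N(v)$ satisfies \eqref{eq:small}, which settles the case $v=\top$.

Otherwise, set $i_0=h(v)-1$. For $j\geq i_0$, let $S_j$ be the level-$j$ cluster containing $x_v$, and let $z_j$ be its center.
Then $d(q,z_j)\leq(2\beta+2)2^j$.
For any point $y$ in a level-$j$ cluster $S$, it follows that
\begin{equation}
\label{eq:shift}
|d(z_j,x_S)-d(q,y)|\leq(2\beta+4)2^j\leq K2^j/8 .
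\end{equation}
Call $j$ \emph{full} if the level-$j$ clusters with centers within $K2^j/2$ of $z_j$ contain at least $k$ points in total.
The index stores this total for every active pair.
Inequality \eqref{eq:shift} has two consequences.
\begin{itemize}
\item If $j$ is full, then $d_k\leq\frac58K2^j$, and $N(S_j,j)$ covers $\B(q,d_k)$.
\item If $j$ is not full, then $d_k>\frac38K2^j$.
\end{itemize}
Let $i\geq i_0$ be the lowest full level, and set $\F=N(S_i,i)$.
If $i=i_0$, as always happens for $k=1$, then $\F=N(v)$.
If $i>i_0$, then $d_k>\frac3{16}K2^i\geq16\cdot2^{i+1}$, which gives \eqref{eq:small}.

The pair $(S_i,i)$ is active. Otherwise $i>i_0$ and $|S_i|\geq k$. All points of $S_i$ are within $2^{i+2}$ of $z_{i-1}$, so $i-1$ would be full.
Thus we reach level $i$ from $(S_{i_0},i_0)$ along the pointers of Lemma~\ref{lem:lists}.

To count the steps, take an active pair $(S_j,j)$ with $i_0\leq j\leq i-3$.
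Its list has two centers more than $2^j$ apart. One of them, $y$, satisfies
$2^{j-1}<d(q,y)\leq\frac98K2^j<d_k$.
There are fewer than $k$ points $y$ with $d(q,y)<d_k$, and each satisfies these inequalities for $O(1)$ levels $j$.
\end{proof}

\begin{lem}[deterministic local search]
\label{lem:detlocal}
For an absolute constant $\mu\geq9$, a set of $k$-nearest neighbors of $q$ can be found from a $0$-position in time $O\big(\ga^\mu+|\B(q,\frac32d_k)|\big)$.
\end{lem}
\begin{proof}
Compute $e_S$ for all $S\in\F$. By \eqref{eq:small}, for every $t\geq d_k$,
\begin{equation}
\label{eq:prune}
e_S-\rad(S)\leq t\quad\text{implies}\quad e_S\leq\tfrac{16}{15}t\ \text{ and }\ \rad(S)\leq\tfrac1{15}t .
\end{equation}
Find the least $\tau$ such that the clusters with $e_S+\rad(S)\leq\tau$ contain at least $k$ points. Then $\tau\geq d_k$.
Applying \eqref{eq:prune} with $t=d_k$ to the clusters that meet $\B(q,d_k)$ gives $\tau\leq\frac{17}{15}d_k$.

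Retain the clusters with $e_S-\rad(S)\leq\tau$. Their union contains $\B(q,d_k)$.
By \eqref{eq:prune} with $t=\tau$, it lies in $\B(q,(\frac{17}{15})^2d_k)\subseteq\B(q,\frac32d_k)$.
Choose the $k$ closest points of this union by linear-time selection \cite{BFPRT}.
\end{proof}

\begin{thm}[deterministic time for all $k$-nearest neighbors]
\label{thm:det}
Given $\T(R)$ and $\ga\geq c_m(R)$, an index can be built deterministically in time $\ga^{O(1)}n$.
With this index, Problem~\ref{pro:knn} is solved deterministically, for any $\T(Q)$ and $k$, in time
\[
O\Big(\ga^3\Phi_\ga+\ga^{O(1)}m+\sum_{q\in Q}\big|\B(q,\tfrac32d_k(q))\big|\Big).
\]
The last sum is at most $c_{qr}km$.
\end{thm}
\begin{proof}
Combine Theorem~\ref{thm:traversal} with Lemma~\ref{lem:detlocal}.
If $d_k>0$, then $|\B(q,\frac32d_k)|\leq|B(q,2d_k)|\leq c_{qr}k$ by Lemma~\ref{lem:growth}.
If $d_k=0$, the ball is a single point.
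\end{proof}

\begin{exa}[linear time with a quadratic imbalance]
Let $Q=R=\{2,4,\dots,2^n\}\subset\mathbb R$ and $k=2$.
The superset $\{1,2,\dots,2^n\}$ shows that $c_m(R)\leq3$.
Covering and separation force $|C_i|=n-i+O(1)$ for $1\leq i\leq n$, so $I=\Theta(n^2)$ for any pair of trees.
Every ball $\B(q,\frac32d_2(q))$ has at most three points, so Theorem~\ref{thm:det} gives the time $O(n)$, including the index.
\end{exa}

The next lemma removes the term $\ga^\mu$.
It combines sampling in the manner of Karger and Ruhl \cite{KR} with a scan of sorted neighbor lists in the manner of Orchard \cite{Orchard}.

\begin{lem}[randomized local search]
\label{lem:randlocal}
In the randomized setting, the index can be extended, within the same bounds on size and building time, so that a $0$-position $v$ of $q$ yields a set of $k$-nearest neighbors in expected time $O(c^2+ck)$.
\end{lem}
\begin{proof}
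Prepare the centers of each list $N(v)$ by Lemma~\ref{lem:short}.
For each $p\in R$, store its $\min\{n,\lceil2c^{\mu+2}\rceil\}$ nearest neighbors in an array $\Lambda(p)$, sorted by distance, with the groups of equal distances marked.
Since $c(R)\leq2c$, Theorem~\ref{thm:det} for $Q=R$ builds these arrays in time $c^{O(1)}n$.

If $k>c^\mu$, Lemma~\ref{lem:detlocal} takes time $O(ck)$. So let $k\leq c^\mu$.
\medskip

\noindent\textbf{Step 1: a first neighbor}.
By Lemma~\ref{lem:cover} and \eqref{eq:prune} for $k=1$, some center in $N(v)$ is within $\frac{16}{15}d_1$ of $q$.
So Lemma~\ref{lem:short} gives $p\in R$ with $r=d(q,p)\leq86d_1$. If $r=0$, this step is over.

Otherwise, set $U=\B(p,2r)$ and $G=\B(q,\frac34r)$. Then $G\subseteq\B(q,r)\subseteq U\subseteq\B(q,3r)$.
Since $3r<2^9d_1$, Lemma~\ref{lem:growth} gives $|U|\leq c^9$. So $U$ is a prefix of $\Lambda(p)$, found by binary search.
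The same lemma gives $|U|\leq c^2(|G|+1)$.

If $|U|\leq c^2$, scanning $U$ finds an exact nearest neighbor.
If $|U|>c^2$, then $G\neq\emptyset$, and hence $|U|\leq2c^2|G|$.
In this case, sample from $U$ until a point of $G$ appears, which takes at most $2c^2$ trials in expectation. Repeat with this point as $p$.
Each round multiplies $r$ by at most $\frac34$ and $r\geq d_1$, so there are $O(1)$ rounds.
\medskip

\noindent\textbf{Step 2: all $k$ neighbors}.
Now $d(q,p)=d_1$, and we may assume $k\geq2$, so $d_k>0$.
Read $\Lambda(p)$ as $y_1,y_2,\dots$, taking each group of equal distances in a uniformly random order. An incremental shuffle does this in $O(1)$ time per point.

For $t=k,2k,4k,\dots$, capped at $n$, select the $k$ points closest to $q$ among $y_1,\dots,y_t$. Let $\tau$ be the largest of their distances to $q$.
Output these points if $t=n$ or $d(p,y_t)\geq d_1+\tau$.
The output is correct, because every unread point $y\in R$ has $d(q,y)\geq d(p,y)-d_1\geq\tau$.

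Set $D=d_1+d_k$, so that $\B(q,d_k)\subseteq\B(p,D)\subseteq\B(q,2d_1+d_k)$.
Let $T$ be the length of the shortest prefix that contains $B(p,D)$ and $k$ points of $\B(q,d_k)$.
The test succeeds for each $t>T$. So we read at most $2T$ points and spend time $O(T)$.
The array is long enough, as $T\leq|\B(p,D)|\leq|B(q,4d_k)|\leq c^2k$.
\medskip

\noindent\textbf{Case} $d_k<2d_1$. Then $T\leq|B(q,4d_1)|\leq c^2$.
\medskip

\noindent\textbf{Case} $d_k\geq2d_1$. Then $|B(p,D)|\leq|B(q,2d_k)|\leq ck$.
It remains to count the points of the prefix in the group $\Sigma=\B(p,D)\setminus B(p,D)$.
Set $g=|\B(q,d_k)|$, so $|\Sigma|\leq|\B(q,2d_k)|\leq c(g+1)$.

If $g\leq2k$, then $|\Sigma|\leq3ck$.
If $B(p,D)$ contains $k$ points of $\B(q,d_k)$, the prefix does not enter $\Sigma$.
Otherwise, $\Sigma$ contains $g'>g-k>g/2$ such points.
The expected position of the $k$-th of them in a random order of $\Sigma$ is $k(|\Sigma|+1)/(g'+1)\leq2ck$.
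In all cases, the expectation of $T$ is $O(c^2+ck)$.
\end{proof}

\begin{thm}[expected time for all $k$-nearest neighbors]
\label{thm:main}
Let $c\geq c_{qr}$.
From $\T(R)$ and $c$ alone, an index of size $c^{O(1)}n$ can be built in time $c^{O(1)}n\log n$.
With this index, an algorithm that always answers correctly solves Problem~\ref{pro:knn} in expected time
\[
O\big(c^2\Phi_c+ckm\big)\ \leq\ O\Big(m\big(c^2\log_c(c+n/m)+ck\big)\Big).
\]
\end{thm}
\begin{proof}
Lemma~\ref{lem:growth} allows $\ga=c$. Apply Theorem~\ref{thm:traversal} with $Z=c^2$, and then Lemma~\ref{lem:randlocal} to every query.
\end{proof}

Appendix~\ref{sec:lower} proves the following matching bound.

\begin{thm}[lower bound]
\label{thm:lower}
Let $c\geq4$, $n\geq4$, $m\geq1$ and $1\leq k\leq n/2$.
Suppose that an algorithm solves Problem~\ref{pro:knn} with probability at least $\frac23$ whenever $|Q|=m$, $k\leq|R|\leq n$ and $c_{qr}\leq c$.
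Then on some such input it evaluates
\[
\Omega\Big(m\min\big\{n,\ c^2\log_c(c+n/m)+ck\big\}\Big)
\]
distances between $Q$ and $R$ in expectation, even if it is given all distances within $Q$ and within $R$.
\end{thm}

\begin{cor}[the complexity of the paired search]
For all $c,n\geq4$, $m\geq1$ and $1\leq k\leq n$, the optimal worst-case expected time for Problem~\ref{pro:knn} with an index on $R$, over inputs with $|Q|=m$, $|R|\leq n$, $c_{qr}\leq c$, is
$\Theta\big(m\min\{n,\ c^2\log_c(c+n/m)+ck\}\big)$.
\end{cor}
\begin{proof}
Use Theorem~\ref{thm:main} or brute force, whichever has the smaller bound.
Theorem~\ref{thm:lower} applies for $k\leq n/2$. For $k>n/2$, the output has size $\Omega(mn)$.
\end{proof}

\section{Conclusions, an approximate search and open problems}

Problem~\ref{pro:knn} has the complexity of merging two sorted lists plus the size of the output, and the optimal coefficients of these terms are $c^2/\log c$ and $c$, apart from an additive $c^2$ per query.
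Neither the height nor the imbalance is needed in a worst-case bound.

Elkin and Kurlin \cite[Section~7]{EK22} also conjectured a bound for approximate neighbors in terms of $c_m(R)$, the imbalance and the aspect ratio.
With the index of Theorem~\ref{thm:det}, both latter parameters can be dropped. The additive term $k$ of their conjecture has to be read as the output size $km$.

\begin{cor}[approximate neighbors]
Let $0<\ep\leq1$. With the index of Theorem~\ref{thm:det}, one can find $k$ points of $R$ for every $q\in Q$, the $j$-th closest of which is within $(1+\ep)d_j(q)$ of $q$ for all $j\leq k$, in deterministic time
$O\big(\ga^3\Phi_\ga+\ga^{O(\log(2/\ep))}m+km\big)$.
\end{cor}
\begin{proof}
By \eqref{eq:prune}, the clusters retained in Lemma~\ref{lem:detlocal} have $\rad(S)\leq\tau/15\leq d_k/10$.
Replace all non-singleton clusters by their children $\lceil\log_2(1/\ep)\rceil$ times.
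This gives $\ga^{O(\log(2/\ep))}$ clusters with $\rad(S)\leq\eta:=\ep d_k/10$.
Sort them by $e_S$ and output their first $k$ points.
The last cluster used has $|e_S-d_k|\leq\eta$. So the output contains $B(q,d_k-2\eta)$ and lies in $\B(q,d_k+2\eta)$.
If $d_j<d_k-2\eta$, its $j$-th distance is exact. Otherwise, this distance is at most $d_k+2\eta\leq(1+\ep)(d_k-2\eta)\leq(1+\ep)d_j$.
\end{proof}

The exponent in the size $c^{O(1)}n$ of the index is large, and we claim optimality only for the search time.
We do not know whether an index of size $O(n)$ suffices, or whether a deterministic algorithm can reach the bound of Theorem~\ref{thm:main}.

\appendix

\section{Hard data for every paired search}
\label{sec:lower}

Each example below fixes the metrics on $Q$ and on $R$, and hides random choices in the distances between the two sets.
Hiding one short distance is a standard device, see \cite{KL05} and \cite[Section~10.1]{HM}. Here we also have to control $c_{qr}$.

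\begin{lem}[finding independent secrets]
\label{lem:secrets}
Let $\xi_1,\dots,\xi_T$ be independent and uniform in a set of size $\nu\geq2$.
Suppose that an algorithm asks questions ``is $\xi_j=y$?'' and then names all $\xi_j$ correctly with probability at least $\frac23$.
Then it receives at least $T(\nu-1)/12$ negative answers in expectation.
\end{lem}
\begin{proof}
Fix the random choices of the algorithm. Omit repeated questions and questions about secrets that already had a positive answer.
After the algorithm stops, test the named values, and then keep asking until each secret has had a positive answer.
Let $X_j\in\{0,\dots,\nu-1\}$ count the negative answers about $\xi_j$.

The vector $(X_j)$ determines all answers and hence all secrets. So the map $(\xi_j)\mapsto(X_j)$ is a bijection, and $(X_j)$ is uniform.
By symmetry, $\sum X_j\geq T(\nu-1)/2$ with probability at least $\frac12$.
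With probability at least $\frac16$, this holds and the named values are correct. In that event the added questions have no negative answers.
\end{proof}

Set $a=\lfloor c\rfloor-2$, so $a\geq\max\{2,c/3\}$. We use three elementary facts.
\begin{itemize}
\item An arithmetic progression in $\mathbb R$ has expansion constant at most $3$.
\item If $c(R)\leq a+1$, then balls in $R\cup\{q\}$ centered in $R$ expand by at most $a+2\leq c$. So only balls centered at $q$ need a separate check.
\item Points $q_j$ at mutual distances $e>0$, with positive distances $f_j(y)$ to $y\in R$, extend the metric on $R$ if
\[
|f_j(y)-f_j(y')|\leq d(y,y')\leq f_j(y)+f_j(y'),\qquad |f_j(y)-f_{j'}(y)|\leq e\leq f_j(y)+f_{j'}(y).
\]
These inequalities hold by inspection in Examples~\ref{exa:star} and~\ref{exa:rows}.
\end{itemize}

\begin{exa}[a star, for $k\leq a$]
\label{exa:star}
Let $R$ have $g=\min\{a,\lfloor n/2\rfloor\}\geq k$ \emph{hubs} and $\nu=\min\{a^2,\lfloor n/2\rfloor\}\leq ag$ \emph{leaves}.
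The distance is $1$ between hubs, $2$ between a hub and a leaf, and $4$ between leaves.
Balls around a hub have sizes $1,g,g+\nu$, and balls around a leaf have sizes $1,g+1,g+\nu$.
Doubling a radius advances at most one step in these sequences, so $c(R)\leq a+1$.

The queries $q_1,\dots,q_m$ have mutual distances $3$.
Each $q_j$ is at distance $\frac32$ from a secret leaf $\xi_j$, at distance $2$ from all hubs, and at distance $4$ from the other leaves.
In $R\cup\{q_j\}$, a ball around $q_j$ has at most $g+2$ points if its radius is below $4$, and at least $g+2$ points if its radius is at least $2$. Hence $c_{qr}\leq a+2$.

The $k$-nearest neighbors of $q_j$ are $\xi_j$ and $k-1$ hubs. One question about $\xi_j$ determines any distance from $q_j$.
By Lemma~\ref{lem:secrets}, the search needs $\Omega(m\min\{n,c^2\})$ evaluations.
\end{exa}

\begin{exa}[rows, for $k>a$]
\label{exa:rows}
Set $g=\min\{a,\lfloor\frac n{k-1}\rfloor-1\}\geq1$ and $\ep=\frac1{2k}$.
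Let $R=\{0,\dots,g\}\times\{1,\dots,k-1\}$, with the distance $\ep|t-t'|$ between points $(i,t),(i,t')$ of one row and the distance $1$ between different rows.
There are $\nu=g(k-1)\geq\min\{ak/2,n/3\}$ points outside row $0$.

The queries have mutual distances $\ep$.
Each $q_j$ is at distance $\ep t$ from $(0,t)$, at distance $1$ from a secret point $\xi_j$ outside row $0$, and at distance $1+\ep$ from all other points.
Regard $q_j$ as an extra point of row $0$.
A ball of radius below $1$ stays in one row, which is an arithmetic progression. A ball of radius at least $\frac12$ contains the whole row of its center.
So balls in $R$, and balls around $q_j$, expand by at most $\max\{3,g+1\}\leq a+1$.

The $k$-nearest neighbors of $q_j$ are row $0$ and $\xi_j$.
By Lemma~\ref{lem:secrets}, the search needs $\Omega(m\min\{n,ck\})$ evaluations.
\end{exa}

\begin{exa}[nested stars]
\label{exa:nested}
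Let $W$ be the star with $a$ hubs and $a^2$ leaves, and let $w=a^2+a$.
Set $L=\lfloor\log_w(n/m)\rfloor$ and $T=L-\lceil\log_wk\rceil$, and assume $T\geq1$.
Let $R=\{1,\dots,m\}\times W^L$.
Distinct points $(j,y),(j',y')$ have the distance $|j-j'|$ if $j\neq j'$.
If $j=j'$, their distance is $8^{-i}d_W(y_i,y'_i)$, where $i\geq1$ is the first index with $y_i\neq y'_i$.
This is a metric, since all distances at one index are smaller than all distances at earlier indices.

Within a copy $\{j\}\times W^L$, all distances are powers of $2$ that do not exceed $\frac12$.
Doubling a radius below $\frac12$ passes at most one of them, so the ball grows by a factor of at most $a+1$, as in $W$.
Larger balls are unions of copies and expand by at most $3$. Thus $c(R)\leq a+1$.

For each $j$, choose $\xi_j\in W^L$ whose first $T$ coordinates are secret leaves and whose other coordinates are fixed.
Let $q_j$ be a twin of $(j,\xi_j)$: the two points are $8^{-L-1}$ apart and have equal distances to all other points.
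Then $d(q_j,q_{j'})=|j-j'|$ is independent of the secrets.
Swapping the twins is an isometry of $R\cup\{q_j\}$, so $c_{qr}\leq a+2$.

At least $k$ points of copy $j$ share the first $T$ coordinates with $\xi_j$, and they are closer to $q_j$ than all other points. So the output reveals all $mT$ secrets.
Distances from $q_j$ to other copies are known.
To find $d(q_j,(j,y))$, compare the secret coordinates of $\xi_j$ with those of $y$ until the first mismatch.
The distance then depends only on whether that coordinate of $y$ is a hub or a leaf.
So each evaluation needs at most one negative answer, and Lemma~\ref{lem:secrets} gives $\Omega(mTc^2)$ evaluations.
\end{exa}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Example~\ref{exa:star} for $k\leq a$ and Example~\ref{exa:rows} for $k>a$ give the bound $\Omega(m\min\{n,c^2+ck\})$.
Example~\ref{exa:nested} gives $\Omega(mc^2T^+)$, where $T^+=\max\{T,0\}$.
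Since $c\leq w\leq c^2$, we have $\log_c(c+n/m)=O(T^++1+\log_ck)$.
Also $c^2\log_ck\leq c^2+ck$, because $(\ln t)/t$ decreases for $t\geq4$. Therefore
\[
\min\{n,\ c^2\log_c(c+n/m)+ck\}=O\big(c^2T^++\min\{n,c^2+ck\}\big),
\]
and the larger of the two lower bounds proves the theorem.
\end{proof}

\section{Proofs of the auxiliary lemmas in sections~\ref{sec:clusters} and~\ref{sec:filters}}
\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:packing}]
Take a finite set $A\supseteq R$. The closed balls in $A$ of radius $\delta/2$ around the points of $Y$ are disjoint.
Let $y$ be the center of one with the fewest points. All of them lie in the ball of radius $D+\delta/2$ around $y$.
Hence $|Y|\leq c(A)^{\lceil\log_2(2D/\delta+1)\rceil}$. Now take the infimum over $A$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
The set $R\cup\{q\}$ contains $R$, so $c_m(R)\leq c$.
Its balls have at most one point outside $R$.
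Applying its expansion constant $j$ times gives $|\B(x,2^jt)|\leq c^j(|\B(x,t)|+1)$ for each $x\in R\cup\{q\}$.
For $x\in R$ and $j=1$, this gives $c(R)\leq2c$.
For the last claim, take $x=q$ and let $t$ increase to $d_k(q)$, so that $|\B(q,t)|\leq k-1$. If $d_k(q)=0$, the open ball is empty.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nesting}]
On the path from a point of $S$ to $x_S$, the levels before $x_S$ strictly increase and are below $h(S)$.
So the length of this path is at most $\sum_{i<h(S)}2^{i+1}=\rad(S)$.
If $x$ is near $S\subsetneq S'$, then $h(S)\leq h(S')-1$ and $d(x,x_{S'})\leq(16+2)2^{h(S')}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lists}]
Separation and Lemma~\ref{lem:packing} bound the size of every list, and hence the number of children of every cluster, by $\ga^{O(1)}$.

An active pair $(S,i)$ gives two points of $C_i$ within $K2^i$ of each other, one of which is $x_S$.
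Let $p$ be one of the two with the least level. Then $i\leq l(p)$ and $2^{l(p)}<K2^i$.
For a fixed $p$, this leaves $O(1)$ choices of $i$ and then $\ga^{O(1)}$ choices of the other point.
So there are $\ga^{O(1)}n$ active pairs.

If two clusters are neighbors at level $i-1$, the level-$i$ clusters containing them are neighbors or equal, since $K2^{i-1}+2^{i+2}\leq K2^i$.
In particular, if $(S,i)$ is inactive, then so is $(S,j)$ for $h(S)\leq j\leq i$.

We now recurse from the pair $(R,h(R))$ with the list $\{R\}$.
At an inactive pair $(S,i)$, stop if $S$ is a singleton, and otherwise replace $i$ by $h(S)$.
Then, whether or not the pair is active, take each level-$(i-1)$ cluster $S'\subseteq S$.
Compute $N(S',i-1)$ by testing the level-$(i-1)$ subclusters of the members of $N(S,i)$, and recurse on $(S',i-1)$.

Only inactive pairs are skipped, and each cluster receives at most one call with an inactive pair.
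So there are $\ga^{O(1)}n$ calls, each of cost $\ga^{O(1)}$.
We obtain the pointers by passing the last active pair down the recursion.
\end{proof}

Lemma~\ref{lem:short} needs one more step.

\begin{lem}[zoom]
\label{lem:zoom}
Any set $L\subseteq R$ of size $\ga^{O(1)}$ can be prepared for the following operation.
Given $x\in Q$ and $p\in L$ with $r=d(x,p)>0$, it returns a point $y\in L$ in time $O(Z)$.
If $d(x,L)\leq r/80$, then $d(x,y)\leq r/8$.
\end{lem}
\begin{proof}
Let $y^*$ be a point of $L$ closest to $x$.
\medskip

\noindent\textbf{Deterministic setting}.
Start with $z=p$. While $t=d(x,z)>r/8$, but at most ten times, do the following.
Let $Y$ be the maximal subset of $L\cap\B(z,1.1t)$ with pairwise distances above $0.7t$ that is chosen greedily in a fixed order of $L$.
Replace $z$ by a point of $Y$ closest to $x$. At the end, return $z$.

Since $2\cdot2.2/0.7+1<8$, Lemma~\ref{lem:packing} gives $|Y|\leq\ga^3$.
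For a fixed $z$, the set $Y$ changes at only $O(|L|^2)$ values of $t$. So we store all these sets and find the right one by binary search.

If $d(x,y^*)\leq r/80<t/10$, then $y^*\in\B(z,1.1t)$, and $Y$ has a point within $0.7t$ of $y^*$.
So the new distance is at most $0.8t$. Ten rounds suffice, as $0.8^{10}<1/8$.
\medskip

\noindent\textbf{Randomized setting}.
For each ordered pair of distinct points $p,p'\in L$, set $D=d(p,p')$ and choose $i$ with $D/800<2^{i+1}\leq D/400$.
Let $S$ be the level-$i$ cluster containing $p$.
The list $N(S,i)$ covers $\B(p,4D)$, since $4D+2^{i+2}\leq K2^i$.
Let $V$ be the set of its centers, weighted by the sizes of their clusters.

We find $S$ in time $O(\log n)$ by binary search over the ancestors of $\{p\}$, using a temporary table of $O(n\log n)$ ancestor pointers.
A binary search among the active levels of $S$ then gives $N(S,i)$, which is $\{S\}$ if $i$ is not among them.
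For each $z\in V\cup\{p\}$, store a closest point of $L$ and the set $V$ sorted by distance to $z$.
For every prefix of this order, store its weight and an alias table \cite{Walker}, which draws a weighted sample in constant time.

Given $x$ and $p$, find $p'\in L$ with $r/2\leq d(p,p')\leq2r$ by binary search.
If there is none, return $p$. In that case $d(x,L)>r/80$, because otherwise $y^*$ would qualify.
If $p'$ exists, use the set $V$ of the pair $p,p'$. Its clusters cover $\B(x,r)$ and have radii at most $r/200$.

Start with $z=p$, and repeat the following while $t=d(x,z)>r/20$. All cluster radii are then at most $t/10$.
Let $V'=V\cap\B(z,2t)$ have the weight $\omega$, and set $G=\B(x,0.8t)$.
Call a point of $V'$ \emph{good} if it is within $0.9t$ of $x$.
The cluster of each point of $G$ has its center within $0.9t$ of $x$, hence in $V'$. So the good points have weight at least $|G|$.
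The clusters of $V'$ lie in $\B(x,3.1t)$, so $\omega\leq c^2(|G|+1)$ by Lemma~\ref{lem:growth}.
\begin{itemize}
\item If $\omega\leq c^2$, scan $V'$. If no point is good, then $G=\emptyset$ and $d(x,L)>r/25$, and we return $p$.
\item If $\omega>c^2$, then $G\neq\emptyset$ and $\omega\leq2c^2|G|$. Weighted sampling finds a good point in at most $2c^2$ expected trials.
\end{itemize}
Replace $z$ by the good point found. After at most $29$ rounds we have $d(x,z)\leq r/20$.
Return the stored point $y\in L$ closest to $z$.
If $d(x,y^*)\leq r/80$, then $d(x,y)\leq2d(x,z)+d(x,y^*)<r/8$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
If $|L|\leq b$, scan $L$. Otherwise, set $g=\lceil|L|/b\rceil\geq2$.
For $y\in L$, let $\rho(y)$ be the least radius with $|L\cap\B(y,\rho(y))|\geq g$. Then $|\rho(y)-\rho(y')|\leq d(y,y')$.

We choose pivots as in the density nets of \cite{CDG}.
Process $L$ in increasing order of $\rho$, and make $y$ a \emph{pivot} if $L\cap\B(y,\rho(y))$ is disjoint from the corresponding sets of all earlier pivots.
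There are at most $b$ pivots, and every $y\in L$ has a pivot within $2\rho(y)$.

Prepare $L$ by Lemma~\ref{lem:zoom}. Recursively prepare each set $L_y=L\cap B(y,\rho(y))$ for $y\in L$.
Since $|L_y|\leq g-1<|L|/b$, the recursion has depth $O(1)$ and creates $\ga^{O(1)}$ sets.

Given $x$, find a closest pivot $p$ and set $r=d(x,p)$. If $r=0$, return $p$.
Otherwise, zoom from $p$ to a point $y$, search $L_y$ recursively, and return the closer of $p$ and the result. This takes time $O(Z)$.

Let $y^*\in L$ be closest to $x$. If $d(x,y^*)\geq r/80$, then $p$ is already a valid answer.
Otherwise, $r\leq d(x,y^*)+2\rho(y^*)$ gives $\rho(y^*)\geq\frac{79}{160}r$, and Lemma~\ref{lem:zoom} gives $d(y,y^*)\leq\frac r8+\frac r{80}=\frac{22}{160}r$.
Then $\rho(y)\geq\frac{57}{160}r>d(y,y^*)$. So $y^*\in L_y$, and the recursive answer is valid by induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
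An empty list needs no work. Otherwise, apply Lemma~\ref{lem:short} to the centers of $L$. Let $y$ be its answer for $x$, and set $r=d(x,y)$.
For every $u\in L$,
\[
d(x,x_u)\leq r+d(y,x_u)\leq2r+d(x,x_u)\leq161\,d(x,x_u).
\]
Since $161\cdot34\leq\beta-2$, the set $F=\{u\in L\mid r+d(y,x_u)\leq(\beta-2)2^{h(u)}\}$ satisfies both inclusions.
For a fixed $y$, this set takes at most $|L|+1$ values as $r$ varies.
We store all of them as sorted arrays and select one by binary search on $r$.
\end{proof}

\end{document}
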